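# SAFETY FACTORS FOR OUTER APPROXIMATION ALGORITHMS WITH AN ESTIMATED LIPSCHITZ CONSTANT

Claude

*Autonomous unpublished manuscript*

ABSTRACT

When the Lipschitz constant of $f$ is unknown, the outer approximation algorithm of Mayne and Polak uses in its place at least $\gamma$ times the largest observed slope, where $\gamma>1$. No fixed $\gamma$ guarantees a global minimum. We ask which values guarantee a local one. In $\mathbb{R}^n$, $n\ge2$, with the maximum norm, an accumulation point interior to the feasible set is a local minimizer if $f$ is continuously differentiable and $\gamma\ge 2-2/n$, or if $f$ is Clarke regular and $\gamma>3-2/n$. For other norms these numbers are replaced by the hyperplane projection constant and an affine variant of it, which are never larger. Neither constant can be lowered if the subproblems may be solved with errors tending to zero. For exactly solved subproblems we give examples of failure in smaller ranges of $\gamma$. On a box, with the maximum norm, $\gamma\ge6$ suffices for all accumulation points, in every dimension, if $f$ is convex or a finite maximum of continuously differentiable functions.

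## 1. INTRODUCTION

Suppose that a function $f$, with Lipschitz constant $K$, is to be minimized over a compact set $X\subset\mathbb{R}^n$. If $k\ge K$, each evaluation of $f$ yields a lower bound, or cut, $x\mapsto f(y)-k\|x-y\|$. The method of Piyavskii [1] and Shubert [2] makes the next evaluation where the maximum of the cuts is least. Mayne and Polak [3] treat this method, in the maximum norm, as an outer approximation algorithm. They add a scheme for dropping cuts (cf. [4]) and a local version. For unknown $K$ they propose keeping $k$ at least $\gamma$ times the largest observed slope, with any $\gamma>1$. They conjecture that the problem is then solved except that steep valleys may be missed.

Rules of this kind are in common use [5], and $\gamma$ is called the reliability parameter or safety factor. Hansen, Jaumard and Lu [6] show that the global minimum can be missed however large $\gamma$ is. Global convergence can be recovered by taking $\gamma$ above a threshold that depends on the unknown function [7, Theorem 2.3], or by adding random evaluations throughout $X$ [8]. The closest result we know for a fixed $\gamma$ concerns one variable. There, for every $\gamma>1$, accumulation points are local minimizers if $f$ has finitely many local minima ([5], [7, Theorem 2.1]).

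This leaves open whether, in several variables, the missed valley can begin at the very point to which the algorithm converges. We show that it can, even for a linear function, and we determine values of $\gamma$ that prevent it. The answer is given by two constants of the norm, $\Lambda_0$ and $\Lambda_1$. An interior accumulation point is a local minimizer if $f$ is continuously differentiable and $\gamma\ge\Lambda_0$, or if $f$ is regular in the sense of Clarke [9] and $\gamma>\Lambda_1$. It is a global minimizer if $f$ is convex and $\gamma\ge\Lambda_1$. No non-degeneracy is assumed, and $k$ may remain below $K$. The constants are $1$ and $\sqrt2$ for the Euclidean norm. For the maximum norm they are $2-2/n$ and $3-2/n$, the largest values possible. Both are sharp, in every norm, for the algorithm with vanishing errors in its subproblems. We do not prove that they are sharp when the errors are zero.

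The reason that the norm matters is most easily seen for a linear function. Suppose the iterates converge to $0$. Every nearby point must then be excluded by a cut at some $y$, and the slope test limits the reach of this cut to $\|y\|/\gamma$. A point on a descent ray has to be excluded from the other side of the hyperplane $\{f=f(0)\}$. This is possible only if the projection onto the hyperplane along that ray has norm at least $\gamma$. Thus the classical theory of minimal projections [10, 11] decides whether the algorithm can be deceived.

In Section 2 we state the algorithm and derive a covering property of its accumulation points. The two constants are studied in Section 3, and convergence to local minimizers is proved in Section 4. Section 5 contains the examples of failure. Section 6 deals with accumulation points on the boundary of $X$.

## 2. THE ALGORITHM

Throughout, $n\ge2$ and $\|\cdot\|$ is a norm on $\mathbb{R}^n$; linear functionals carry the dual norm. The set $X$ is compact, $f$ is Lipschitz continuous on $X$ with constant $K$, $\gamma>1$, and $\theta\triangleq1/\gamma$. Coordinates are written $x^{(m)}$. For a finite non-empty set $Y\subset X$ let

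$$\psi_{Y,k}(x)\triangleq\max\{f(y)-k\|x-y\| \mid y\in Y\}. \tag{2.1}$$

Let $\hat K(Y)$ be the least Lipschitz constant of $f$ on $Y$. For $\delta\in(0,\infty]$ let $N_\delta(x)\triangleq\{x'\in X\mid\|x'-x\|\le\delta\}$. The algorithm uses tolerances $\tau_i\ge0$ with $\tau_i\to0$, and dropping levels $\varepsilon_{i,j}$ with $0\le\varepsilon_{i,j}\le\hat\varepsilon_j$ and $\hat\varepsilon_j\to0$.

**Algorithm 1**

Data: a finite non-empty set $X_0\subset X$; $k>0$; $\gamma$; $\delta$; $\{\tau_i\}$; $\{\varepsilon_{i,j}\}$.

Step 0: Put $i=0$.

Step 1: Find $x_i\in X$ such that $\psi_{X_i,k}(x_i)\le\psi_{X_i,k}(x)+\tau_i$ for all $x\in N_\delta(x_i)$.

Step 2: If $k<\gamma\hat K(X_i\cup\{x_i\})$, replace $k$ by $\gamma k$ and return to Step 1.

Step 3: Put $e_i=f(x_i)-\psi_{X_i,k}(x_i)$. Choose a set $X_{i+1}\subset X_i\cup\{x_i\}$ which contains $x_i$ and every $x_j\in X_i$ with $e_j>\varepsilon_{i,j}$.

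Step 4: Increase $i$ by one and return to Step 1. □

A *run* is any sequence $\{x_i\}$ that can be generated in this way. With $\tau_i=0$ and an initial $k\ge\gamma\hat K(X_0)$, the scheme includes the three algorithms of [3] with their rule for choosing $k$; the global ones correspond to $\delta=\infty$. We allow tolerances because the cuts are concave, so that Step 1 is in general a non-convex problem.

Step 2 increases $k$ only when $k<\gamma K$. Hence $k$ is eventually constant, and from now on $k$ denotes its final value.

**Proposition 1**

Let $x^*$ be an accumulation point of a run. There is a compact set $S\subset X$, containing $x^*$, such that

(i) $f$ is Lipschitz continuous on $S$ with constant $\theta k$;

(ii) for each $x\in X$ with $\|x-x^*\|<\delta$ there is a $y\in S$ with $k\|x-y\|\le f(y)-f(x^*)$.

**Proof**

The test in Step 2 gives $e_i\ge0$. We show that $e_i\to0$ by the argument of [3, Theorem 2]. Suppose that $e_j\ge c>0$ for all $j$ in an infinite set $J$. After removing finitely many indices we may assume that, for $j\in J$, $k$ has its final value and $\hat\varepsilon_j<c$. These points $x_j$ are never dropped. Thus for $i>j$ in $J$,

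$$c\le e_i\le f(x_i)-f(x_j)+k\|x_i-x_j\|\le(K+k)\|x_i-x_j\|,$$

which contradicts the compactness of $X$.

Now take a subsequence along which $x_i\to x^*$ and $X_i\cup\{x_i\}$ converges in the Hausdorff metric to a compact set $S$. Then $x^*\in S$, and (i) follows from Step 2. If $x\in X$ and $\|x-x^*\|<\delta$, then $x\in N_\delta(x_i)$ for large $i$ in the subsequence. By Step 1 there is a $y_i\in X_i$ with

$$f(y_i)-k\|x-y_i\|\ge f(x_i)-e_i-\tau_i .$$

Any accumulation point $y$ of $\{y_i\}$ satisfies (ii). □

When studying $x^*$ we translate and rescale so that $x^*=0$, $f(0)=0$ and $k=1$. We say that the point $y$ in (ii) *covers* $x$. By (i) and (ii),

$$\|x-y\|\le f(y)\le\theta\|y\|,\qquad\text{and hence}\qquad \|y\|\le\|x\|/(1-\theta). \tag{2.2}$$

## 3. TWO CONSTANTS OF THE NORM

For a linear functional $\ell$ with $\|\ell\|=1$, and for $s\in\{0,1\}$, define

$$\lambda_s(\ell)\triangleq\min_{\ell(u)=1}\ \max_{\|v\|\le1}\ \|v+(s-\ell(v))u\|,\qquad \Lambda_s\triangleq\sup_{\|\ell\|=1}\lambda_s(\ell). \tag{3.1}$$

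The minimum exists because the inner maximum is continuous in $u$ and tends to infinity with $\|u\|$. The map $v\mapsto v+(s-\ell(v))u$ is the projection along $u$ onto the hyperplane $\{\ell=s\}$. Thus $\lambda_0(\ell)$ is the least norm of a linear projection onto $\ker\ell$, and $\Lambda_0$ is the hyperplane projection constant. In $\Lambda_1$ the unit ball is projected onto one of its supporting hyperplanes instead. We write $u_0$ for a unit vector with $\ell(u_0)=1$.

The constant $\Lambda_0$ is well understood. Bohnenblust [10] proved that $\Lambda_0\le2-2/n$ for every norm, and equality holds for the maximum norm (see [11]). For $n\ge3$, $\Lambda_0=1$ if and only if the norm comes from an inner product [12, 13]. We need similar information about $\Lambda_1$. The use of Helly's theorem below follows [10].

**Proposition 2**

For every norm, $\Lambda_1\le3-2/n$. Equality holds for the maximum norm. For the Euclidean norm, $\Lambda_1=\sqrt2$.

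**Proof**

Fix $\ell$ and put $\mu=1-1/n$. For $\|v\|\le1$ let

$$C_v\triangleq\{u\mid \ell(u)=1,\ \|v+(1-\ell(v))u\|\le1+2\mu\}.$$

These are closed convex subsets of an affine space of dimension $n-1$, and $C_0$ is compact. By Helly's theorem it suffices to find a common point of any $n$ of them, say $C_{v_1},\dots,C_{v_n}$.

Put $c_j=1-\ell(v_j)\in[0,2]$. Let $\alpha_j=0$ if $c_j\le2\mu^2$, and $\alpha_j=\frac12-\mu^2/c_j$ otherwise. Then

$$0\le\alpha_j\le\frac{2n-1}{2n^2},\qquad c_j(1-2\alpha_j)\le2\mu^2,\qquad \alpha_j(2-c_j)\le(1-\mu)^2=\frac1{n^2}.$$

The last inequality follows from $c/2+2\mu^2/c\ge2\mu$. In particular $\sum_j\alpha_j\le1$. Let

$$w=\Big(1-\sum_j\alpha_j\Big)u_0-\sum_j\alpha_jv_j,\qquad L=\ell(w)=1-\sum_j\alpha_j(2-c_j).$$

Then $L\ge\mu$, and for each $j$

$$L-c_j\alpha_j\ge1-2\alpha_j-\frac{n-1}{n^2}\ge\frac{(n-1)(n-2)}{n^2}\ge0 .$$

Put $u=w/L$. Since $\|w+\alpha_jv_j\|\le1-\alpha_j$,

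$$\|v_j+c_ju\|\le\Big(1-\frac{c_j\alpha_j}{L}\Big)+\frac{c_j(1-\alpha_j)}{L}=1+\frac{c_j(1-2\alpha_j)}{L}\le1+2\mu .$$

Hence $\Lambda_1\le1+2\mu=3-2/n$.

For the maximum norm let $\ell(x)$ be the mean of the coordinates of $x$. If $\ell(u)=1$, then $u^{(m)}\ge1$ for some $m$. Let $v$ have $m$th coordinate $1$ and all other coordinates $-1$. The $m$th coordinate of $v+(1-\ell(v))u$ is then at least $3-2/n$.

For the Euclidean norm, the choice $u=u_0$ gives $\lambda_1(\ell)\le\sqrt2$. Conversely, let $\ell(u)=1$ and let $v$ be a unit vector in $\ker\ell$. Since $\|u\|\ge1$, one of $\|u\pm v\|$ is at least $\sqrt2$. □

## 4. INTERIOR ACCUMULATION POINTS

The next result connects the covering property with these constants.

**Proposition 3**

Let $h:\mathbb{R}^n\to\mathbb{R}$ be positively homogeneous. Suppose that for every $x$ there is a $y$ with

$$\|x-y\|\le h(y)\le\theta\|y\|. \tag{4.1}$$

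Let $\|\ell\|=1$.

(i) If $h\le\kappa\ell$ for some $\kappa>0$, then $\gamma<\lambda_0(\ell)$.

(ii) If $h\ge\kappa\ell$ for some $\kappa\ge1$, then $\gamma\le\lambda_1(\ell)$, with strict inequality if $\kappa>1$.

**Proof**

Suppose $h(x)\ne0$. Then $h(y)>0$ in (4.1), since $h(y)=0$ would force $y=x$. Put $t=1/h(y)$ and $v=t(y-x)$. Then

$$\|v\|\le1,\qquad h(v+tx)=1,\qquad\|v+tx\|\ge\gamma .$$

The convex function $t'\mapsto\|v+t'x\|$ is larger at $t$ than at $0$. It is therefore strictly increasing for $t'\ge t$.

(i) Let $u$ attain $\lambda_0(\ell)$ and take $x=-u$, so that $h(x)<0$. From $1\le\kappa(\ell(v)-t)$ we get $t<\ell(v)$. Hence $\gamma<\|v-\ell(v)u\|\le\lambda_0(\ell)$.

(ii) Let $u$ attain $\lambda_1(\ell)$ and take $x=u$, so that $h(x)>0$. From $1\ge\kappa(\ell(v)+t)$ we get $t\le1-\ell(v)$, strictly if $\kappa>1$. Hence $\gamma\le\|v+(1-\ell(v))u\|\le\lambda_1(\ell)$, and the first inequality is strict if $\kappa>1$. □

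Recall that $f$ is *regular* at $x$ if the directional derivative $f'(x;z)$ exists for all $z$ and equals $\max\{p(z)\mid p\in\partial f(x)\}$, where $\partial f$ is the generalized gradient [9]. Convex functions and finite maxima of continuously differentiable functions are regular.

**Theorem 1**

Let $x^*$ be an accumulation point of a run of Algorithm 1, and suppose that $x^*$ is interior to $X$.

(i) If $\gamma\ge\Lambda_0$ and $f$ is continuously differentiable near $x^*$, then $x^*$ is a local minimizer.

(ii) If $\gamma\ge\Lambda_1$ and $f'(x^*;\cdot)$ exists and is convex, then $f'(x^*;z)\ge0$ for all $z$. In particular, if $X$ and $f$ are convex, $x^*$ is a global minimizer.

(iii) If $\gamma>\Lambda_1$ and $f$ is regular at $x^*$, then $x^*$ is a local minimizer.

**Proof**

Normalize as in Section 2. In each case $h\triangleq f'(0;\cdot)$ exists. Given $x$, let $y_t$ cover $tx$ for small $t>0$. By (2.2), $y_t/t$ is bounded, so it converges to some $y$ along a sequence $t\searrow0$. Since $f$ is Lipschitz continuous, $f(y_t)/t\to h(y)$. Dividing (2.2) by $t$ shows that $h$ satisfies (4.1).

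Observe next that $0$ is a local minimizer whenever $f$ has Lipschitz constant $1$ on a neighbourhood of $0$. Indeed, if $x$ is small enough, then by (2.2) both $x$ and a point $y$ covering it lie in that neighbourhood, and

$$f(x)\ge f(y)-\|x-y\|\ge0. \tag{4.2}$$

(i) Here $h$ is linear, so Proposition 3(i) gives $h=0$. The derivative of $f$ therefore has norm less than $1$ near $0$, and (4.2) applies.

(ii) The function $h$ is the maximum of the linear functionals $p\le h$. By Proposition 3(ii) each of these has norm at most $1$. Hence $h$ has Lipschitz constant $1$, and (4.1) gives $h(x)\ge h(y)-\|x-y\|\ge0$.

(iii) Every $p\in\partial f(0)$ satisfies $p\le h$, so $\|p\|<1$ by Proposition 3(ii). The map $\partial f$ is upper semi-continuous [9, Proposition 2.1.5]. Thus $\partial f(x)$ lies in the open unit ball for all $x$ in a ball about $0$. By the mean value theorem [9, Theorem 2.3.7], $f$ has Lipschitz constant $1$ on this ball, and (4.2) applies. □

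By Proposition 2 and Bohnenblust's bound, $\gamma=2$ meets the requirement in (i), and $\gamma=3$ meets all three, for every norm and every dimension.

## 5. REDUCING γ

We now construct runs that converge to a point from which $f$ decreases at a linear rate. In all of them $k=1$ throughout and no cut is dropped. For $x\ne0$ let

$$W(x)\triangleq\{y\mid\|x-y\|<\theta\|y\|\}. \tag{5.1}$$

This set is open. It is also star-shaped about $x$: if $x+w\in W(x)$ and $0\le t\le1$, then

$$\theta\|x+tw\|\ge\theta\|x+w\|-(1-t)\|w\|>t\|w\|.$$

**Proposition 4**

Let $0$ be a non-isolated point of $X$. Suppose that

$$\text{for each }x\in X\setminus\{0\}\text{ there is a }y\in X\cap W(x)\text{ with }f(y)=\theta\|y\|. \tag{5.2}$$

Then, for any $\delta$, there are a set $X_0$ and tolerances $\tau_i\to0$ for which some run converges to $0$.

**Proof**

Let $R=\max\{\|x\|\mid x\in X\}$. For $j\ge0$ the shell $\{x\in X\mid2^{-j-1}R\le\|x\|\le2^{-j}R\}$ is compact. Hence there is a finite set $F_j\subset X$, on which $f=\theta\|\cdot\|$, that meets $W(x)$ for every $x$ in the shell. We may assume that its points have norm at most $2^{-j}R/(1-\theta)$.

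Let $X_0=F_0$, and let $\{x_i\}$ list $F_1,F_2,\dots$ in turn. This sequence is infinite and tends to $0$. All observed slopes are at most $\theta$, so Step 2 never increases $k=1$.

Write $\psi_i=\psi_{X_i,1}$, and fix $x'\in X\setminus\{0\}$. For large $i$, $\psi_i\ge0$ on $\{x\in X\mid\|x\|\ge\|x'\|\}$. Since $\psi_i$ has Lipschitz constant $1$, it follows that $\psi_i\ge-2\|x'\|$ on $X$. Here $\|x'\|$ may be arbitrarily small. Also $\psi_i(x_i)\le\theta\|x_i\|\to0$. Therefore $\tau_i\triangleq\psi_i(x_i)-\min_X\psi_i$ tends to zero, and Step 1 is satisfied. □

**Theorem 2**

Let $x^*$ be an interior point of a compact set $X$, and let $\delta\in(0,\infty]$. In each of the following cases there are a function $f$ of the stated kind, a set $X_0$, tolerances $\tau_i\to0$ and a run converging to $x^*$, although $f'(x^*;z)<0$ for some $z$.

(i) $\gamma<\Lambda_0$, and $f$ is $C^\infty$ and is affine near $x^*$.

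(ii) $\gamma<\Lambda_1$, and $f$ is the maximum of two $C^\infty$ functions, both affine near $x^*$.

(iii) $\gamma$ is arbitrary, and $f$ is piecewise affine.

**Proof**

Take $x^*=0$. In each case we shall find a positively homogeneous Lipschitz function $h$, negative somewhere, such that for each $x\neq0$ there are $y^-,y^+\in W(x)$ with

$$h(y^-)<\theta\|y^-\|,\qquad h(y^+)>\theta\|y^+\|. \tag{5.3}$$

It is enough to check this for unit vectors $x$. By compactness, finitely many points $y^-$ or $y^+$ then serve for all of them. Each half of (5.3) therefore survives a small perturbation of $h$.

We first show that such an $h$ suffices. Since $W(x)$ is connected, it meets the closed set $Z\triangleq\{y\mid h(y)=\theta\|y\|\}$. Choose $\rho>0$ so that $W(x)\subset X$ whenever $0<\|x\|\le\rho$. Choose a finite set $F\subset X\setminus\{0\}$ that meets $W(x)$ for every $x\in X$ with $\|x\|\ge\rho$. Around each point of $F\setminus Z$, add to $h$ a bump that makes its value at that point equal to $\theta\|\cdot\|$. Take the supports compact and disjoint from $Z$ and from each other. The bumps may be $C^\infty$ or piecewise affine, as required. The resulting $f$ equals $h$ on $Z$ and near $0$, and it satisfies (5.2). Proposition 4 now gives the run.

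(i) Choose $\ell$ with $\lambda_0(\ell)>\gamma$. We claim that each $W(x)$ meets $\ker\ell$. This is clear if $\ell(x)=0$. Otherwise we may assume, by scaling and symmetry, that $\ell(x)=1$. By (3.1) there is a $v$ with $\|v\|\le1$ and $\|v-\ell(v)x\|>\gamma$. Then $\ell(v)\ne0$, and $x-v/\ell(v)$ belongs to $W(x)\cap\ker\ell$.

A point of $W(x)\cap\ker\ell$ serves as $y^-$ for $h=\kappa\ell$, whatever $\kappa$ is. Being open, $W(x)$ also contains a point $y^+$ with $\ell(y^+)>0$. Finitely many such points serve for all unit vectors $x$, so (5.3) holds for large $\kappa$.

(ii) Choose $\ell$ with $\lambda_1(\ell)>\gamma$. We first find $y^-$ for the function $|\ell|$. If $\ell(x)=0$, take $y^-=x$. Otherwise assume that $\ell(x)=1$. There is a $v$ with $\|v\|\le1$ and $\|v+cx\|>\gamma$, where $c=1-\ell(v)$. Necessarily $c>0$. The point $y^-=x+v/c$ satisfies

$$\|y^--x\|\le1/c=\ell(y^-)<\theta\|y^-\|. \tag{5.4}$$

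Thus the first half of (5.3) holds for $|\ell|$, and hence for $\kappa|\ell|$ when $\kappa>1$ is close to $1$. Fix such a $\kappa$.

To find $y^+$, assume that $\ell(x)\ge0$. The function $t\mapsto t-\theta\|x+tu_0\|$ is strictly increasing and has a zero $t^*>0$. The points $x+tu_0$ with $0\le t<t^*$ lie in $W(x)$. Moreover

$$\kappa\ell(x+t^*u_0)\ge\kappa t^*>\theta\|x+t^*u_0\|,$$

so any $t$ slightly below $t^*$ gives $y^+$.

Finally let $p$ be a linear functional that is not identically zero on $\ker\ell$. If $\|p\|$ is small, $h=\kappa|\ell|+p$ still satisfies (5.3). It is the maximum of two linear functions and is negative somewhere on $\ker\ell$.

(iii) Choose disjoint finite subsets $F^-,F^+$ of the unit sphere, each at distance less than $\theta$ from every unit vector. Let $h$ be continuous, piecewise linear and positively homogeneous, with $h=\pm1$ on $F^\pm$. □

Theorems 1 and 2, with the characterization in [12, 13], have the following consequence for $n\ge3$. The conclusion of Theorem 1(i) holds for every $\gamma>1$ and every run if and only if the norm comes from an inner product.

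The function in Theorem 2(ii) is convex only near $x^*$. In the maximum norm the whole problem can be made convex.

**Corollary 1**

For the maximum norm and $\gamma<3-2/n$, there are a polytope $X$, a convex piecewise affine $f$, and a run with $\delta=\infty$ and $\tau_i\to0$ that converges to an interior point which is not a minimizer.

**Proof**

In the proof of Theorem 2(ii) let $\ell$ be the mean of the coordinates. Take $v$ as in the proof of Proposition 2, with its positive coordinate slightly reduced. Then $\ell(v)<0$, so $c>1$, and (5.4) gives $|\ell(y^-)|<|\ell(x)|$. On the compact set of unit vectors with $|\ell(x)|\ge\theta/2$, this strict inequality also survives perturbation. With $\kappa-1$ and $\|p\|$ small, we may therefore assume that $h(y^-)<h(x)$ whenever $h(x)>\theta\|x\|$. Put

$$f(x)\triangleq\max\{h(x),\ \theta(2\|x\|-1)\},\qquad X\triangleq\{x\mid f(x)\le\theta\}.$$

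Then $f=h$ near $0$, and $0$ is interior to $X$. Every $y$ with $f(y)=\theta\|y\|$ has $\|y\|\le1$, and so lies in $X$.

We verify (5.2) for $x\in X\setminus\{0\}$. If $h(x)\le\theta\|x\|$, then $f(x)\le\theta\|x\|$, and $f-\theta\|\cdot\|$ vanishes somewhere on the segment $[x,y^+]$. Otherwise, by the convexity of $h$, the segment $[x,y^-]$ contains a $y$ with $\theta\|y\|=h(y)\le h(x)\le\theta$. Then $\|y\|\le1$, so $f(y)=\theta\|y\|$. Proposition 4 applies. □

These constructions use the tolerances in Step 1. Failure also occurs without them, for suitable choices among the exact solutions of the subproblem.

**Proposition 5**

Take the maximum norm, $\delta=\infty$ and $\tau_i=0$. In each of the following cases there are a box $X$ centred at $0$, a set $X_0$ of $2n$ points and a run converging to $0$, although $0$ is not a local minimizer.

(i) $n=2$, $\gamma<\sqrt2$, and $f$ is a suitable maximum of two linear functions.

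(ii) $n=8$, $\gamma\le1.04$, and $f(x)=10\sum_mx^{(m)}$.

**Proof**

For $q\in(0,1)$ let $X=D_0=\prod_{m=1}^n[-q^{m-1},q^{m-1}]$. Obtain the centred box $D_{j+1}$ from $D_j$ by multiplying its longest side by $q^n$. Then $D_j$ is $q^jD_0$ with its coordinates permuted cyclically.

Stage $j$ of the run adds two points. We describe them after scaling and renumbering so that $D_j$ becomes $D_0$; scaling is harmless because $f$ is positively homogeneous. The two points have first coordinates of opposite sign. Each of them, $y$, with $r=f(y)$, is to satisfy

$$|y^{(1)}|-r=q^n,\qquad|y^{(1)}|+r\ge1,\qquad|y^{(m)}|+q^{m-1}\le r\quad(m\ge2), \tag{5.5}$$

$$|y^{(m)}|\le q^{m-1}-q^{n-1}\quad(1\le m\le n). \tag{5.6}$$

By (5.5), the two cubes $\{x\mid\|x-y\|\le f(y)\}$ cover $D_j\setminus D_{j+1}$ and miss the interior of $D_{j+1}$.

Let $X_0$ consist of the points of stages $0,\dots,n-1$. For $j\ge n$ the box $D_j$ is interior to $X$. At the start of stage $j$, therefore, the function (2.1) is non-negative on $X\setminus D_j$ and equals minus the distance to the boundary of $D_j$ on $D_j$. Its minimizers over $X$ are exactly the points satisfying (5.6). The second point of the stage remains a minimizer after the first is added, because its scaled distance from the first cube is at least $|y^{(1)}|\ge r\ge q^{n-1}$. It remains to satisfy (5.5), (5.6) and the slope test.

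(i) Let $f(x)=\max\{ax^{(1)}+bx^{(2)},\,-bx^{(1)}-ax^{(2)}\}$ with $0<a<b<\theta$. Then $f(t,-t)=(a-b)t<0$ for $t>0$. On each half-axis $f=s\|\cdot\|$ with $s\in\{a,b\}$. The distance between points on different half-axes is at least the larger of their norms. Hence $f$ has Lipschitz constant $\theta$ on the union of the axes.

Take $y=(\pm q^2/(1-s),0)$. Conditions (5.5) and (5.6) become

$$(1+s)q^2\ge1-s,\qquad sq\ge1-s,\qquad q^2\le(1-s)(1-q).$$

Fix $\sigma\in(1/\sqrt2,\theta)$. For $s=\sigma$ and $q^2=(1-\sigma)/(1+\sigma)$, the first is an equality. The other two hold strictly, since each reduces to $\sigma^2>1-\sigma^2$. After a slight increase of $q$ all three are strict, so they hold for $a$ and $b$ near $\sigma$.

(ii) Take $q=2/3$, $R=1-q^7$, $r=R-q^8$ and $y^{(1)}=\pm R$. The conditions on $y^{(1)}$ hold. The others require

$$|y^{(m)}|\le b_m\triangleq\min\{r-q^{m-1},\,q^{m-1}-q^7\}\quad(m\ge2).$$

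The numbers $b_2,\dots,b_8$ are at least $0.235,\ 0.385,\ 0.237,\ 0.139,\ 0.073,\ 0.029,\ 0$. Their sum exceeds $1.09$, while $R+r/10<1.04$. For either sign we can thus choose the remaining coordinates so that $f(y)=r$. On all the points used, $f=(r/R)\|\cdot\|$. Since $R/r>1.04$, the slope test is passed. □

## 6. BOUNDARY ACCUMULATION POINTS

At a boundary point the directions used in Proposition 3 may be infeasible. We compensate by using the slopes between all pairs of points of $S$; Section 4 used only the slopes to $x^*$.

We say that $X$ has *aperture* $\omega\in(0,1]$ at $x^*$ if there are a unit vector $d$ and a $t_0>0$ such that

$$z+t(d+\omega v)\in X \tag{6.1}$$

for all $z\in X$ near $x^*$, all $t\in[0,t_0]$ and all $\|v\|\le1$. In the maximum norm, a box with non-empty interior has aperture $1$ at every point: take for $d$ a vector of signs pointing into the box.

We say that $f$ is *approximately convex* at $x^*$ (cf. [14]) if for every $\eta>0$ there is a neighbourhood $U$ of $x^*$ in $X$ with the following property. For each $y\in U$ there is a linear functional $p$ such that

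$$f(x)\ge f(y)+p(x-y)-\eta\|x-y\|\quad\text{for all }x\in U. \tag{6.2}$$

This holds for Lipschitz convex functions on convex sets and for continuously differentiable functions. It is preserved by finite sums and finite maxima.

**Theorem 3**

Let $x^*$ be an accumulation point of a run of Algorithm 1. Suppose that $X$ has aperture $\omega$ at $x^*$, that $f$ is approximately convex at $x^*$, and that $\gamma\ge4+2/\omega$. Then $x^*$ is a local minimizer of $f$ on $X$.

**Proof**

Normalize as in Section 2. Put $\beta=\omega(1-\theta)/2$ and $c=\omega(1-\theta^2)/2$. The bound on $\gamma$ gives $c>\theta$ and

$$\beta(\gamma-1)=\omega(\gamma-2+\theta)/2>1+\omega .$$

We can therefore fix a small $\eta>0$ and a large $M$ such that

$$\frac{\beta-4\eta}{1+\eta}>\frac{1+\omega+\gamma/M}{\gamma-1}. \tag{6.3}$$

Let $\Phi(x)\triangleq\min\{f(y)+\theta\|x-y\|\mid y\in S\}$. This function has Lipschitz constant $\theta$, and by Proposition 1(i) it equals $f$ on $S$. Hence, whenever $y$ covers $x$,

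$$(1-\theta)f(y)\le\Phi(x)\le(1+\theta)f(y). \tag{6.4}$$

Suppose that there are points $z\in X$ arbitrarily close to $0$ with $f(z)<0$. Every point and step length constructed below is bounded by a fixed multiple of $\|z\|$. We take $z$ so small that Proposition 1(ii), (6.1) and (6.2) apply to all of them.

A point covering $z$ has a non-negative value, so it differs from $z$, and its value is then positive. By (6.4), $\Phi(z)>0$. Since $c>\theta$ and $\Phi(z)\le\theta\|z\|$, there is a $t$ with

$$\Phi(z+td)=ct,\qquad0<t\le\theta\|z\|/(c-\theta).$$

Let $y$ cover $z+td$, and write $f(y)=\sigma t$. By (6.4),

$$\beta\le\sigma\le\omega-\beta .$$

In particular $\|y-z\|\le2t$. Take $p$ as in (6.2) at $y$, and put $P=\|p\|$. Applying (6.2) with $x=z$ gives $p(y-z)\ge(\sigma-2\eta)t$. On the other hand $p(y-z)\le tp(d)+P\sigma t$. Hence $p(d)\ge\sigma-P\sigma-2\eta$.

Choose a unit vector $v$ with $p(v)=P$, and put $w=d+\omega v$. Then $\|w\|\le1+\omega$ and

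$$p(w)\ge\sigma+(\omega-\sigma)P-2\eta\ge\beta(1+P)-2\eta. \tag{6.5}$$

By (6.1), $y+Mtw\in X$. Let $y'$ cover this point and put $r=f(y')$, so that $\|y'-y\|\le(1+\omega)Mt+r$. Applying (6.2) with $x=y'$ gives

$$r\ge Mt\,p(w)-Pr-\eta(2Mt+r).$$

With (6.5) this yields $(1+P+\eta)r\ge Mt\,(\beta(1+P)-4\eta)$, and so

$$\frac r{Mt}\ge\frac{\beta-4\eta}{1+\eta}.$$

But $y$ and $y'$ both lie in $S$, so $r\le\sigma t+\theta((1+\omega)Mt+r)$. Since $\sigma\le1$,

$$\frac r{Mt}\le\frac{1+\omega+\gamma/M}{\gamma-1}.$$

The last two inequalities contradict (6.3). □

**Corollary 2**

Let $X$ be a box with non-empty interior, take the maximum norm, and let $\gamma\ge6$. If $f$ is convex and Lipschitz continuous, every accumulation point of every run is a global minimizer. If $f$ is a finite maximum of continuously differentiable functions, every accumulation point is a local minimizer. □

When tolerances are allowed, the order $1/\omega$ in Theorem 3 is necessary. In the plane with the maximum norm, let $1<\gamma<1/\omega-1$ and

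$$X=\{x\mid0\le x^{(1)}\le1,\ |x^{(2)}|\le\omega x^{(1)}/(1-\omega)\}.$$

This triangle has aperture $\omega$ at $0$, with $d=(1,0)$. The function $f(x)=\theta x^{(1)}+Ax^{(2)}$ satisfies (5.2) with $y=(x^{(1)},0)$, so some run converges to $0$. For large $A$, $0$ is not a local minimizer.

## 7. CONCLUSIONS

The rule of [3] for choosing $k$ can miss a distant valley. With a suitable safety factor, however, it cannot miss one that begins at an accumulation point. At interior points the factor $2$ suffices for continuously differentiable functions and the factor $3$ for regular ones, in every norm and dimension. On a box, in the maximum norm, the factor $6$ also covers boundary points for approximately convex functions. Some hypothesis on $f$ is needed, since with vanishing tolerances no factor suffices for all piecewise affine functions.

Two constants remain undetermined. The thresholds $\Lambda_0$ and $\Lambda_1$ are sharp when tolerances are allowed, but smaller factors may suffice when Step 1 is solved exactly. For interior accumulation points of convex problems in the plane, with the maximum norm, we have shown only that the threshold then lies between $\sqrt2$ and $2$. Also, the best factor in the second assertion of Corollary 2 lies between $3-2/n$ and $6$.
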